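\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Co}{\mathcal C_0}
\newcommand{\tl}{\tilde\ell}
\newcommand{\tr}{^{\intercal}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Threshold-based event-triggered optimal control: exact algorithms for fixed plants and the role of unit-circle modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of a noise-free stabilizable plant whose input must vanish whenever the state lies in a threshold box. The existing exact method solves a number of quadratic programs that is exponential in the horizon. We show that the problem is solvable exactly in polynomial time for every fixed rational plant whose unit-circle modes are observable through the cost. The degree of the polynomial depends on the plant. We then consider the infinite horizon, for detectable plants started outside the box. Every optimal controller transmits finitely often and drives the state to the origin, even if the plant is unstable. For rational data, a finite algorithm computes such a controller exactly, and it runs in polynomial time for every fixed detectable plant without unit-circle modes. These spectral assumptions cannot be dropped. For one plant with identity weights, the infinite-horizon problem is NP-hard. For another, with a single unobservable integrator, deciding whether the optimal cost is at most a given number is NP-complete over finite horizons and undecidable over the infinite horizon.
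\end{abstract}

\section{Introduction}

When actuation or communication is scarce, the linear-quadratic (LQ) problem acquires a combinatorial part, since one must also decide when to act. Imer and Ba\c{s}ar~\cite{ImB} imposed a budget on the number of control actions, and Gao and Li~\cite{GaL} treated such budgets by branch and bound. Recently, Nishida and Okano~\cite{NiO} gave rollout policies with guarantees relative to periodic control.

Demirel, Ghadimi, Quevedo and Johansson~\cite{DGQJ} proposed to fix a threshold rule, under which the input is zero whenever $\|x\|_\infty<\varepsilon$, and to optimize the controller for that rule. For $n$ states and horizon $N$, they obtained the optimum from $(2n+1)^{N-1}$ quadratic programs. They also gave two heuristics and analyzed the practical stability of a receding horizon scheme, which serves as a substitute for the infinite-horizon problem. Their work leaves two basic questions open. Is exponential effort necessary? Can the infinite-horizon problem itself be solved? We answer both, and the answers depend on the modes on the unit circle.

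The closest positive results come from turnpike theory. Gr\"une and Guglielmi~\cite{GrG} characterized the strict dissipativity of LQ problems by spectral conditions. Faulwasser and Murray~\cite{FaM} used dissipativity and a reachability assumption to bound the time that mixed-integer solutions spend away from a steady state. They used this to guide a branch-and-bound method, whose worst case remains full enumeration. We borrow the counting principle of this theory. Here the required reachability has to be proved, because the actuator is switched off near the steady state. Infinite-horizon problems have been reduced exactly to finite ones for convexly constrained LQ control~\cite{ScR} and for sparse control~\cite{OIN}. For constrained switched systems, \cite{BZA} gives approximate solutions. These results do not cover a threshold trigger.

On the negative side, Blondel and Tsitsiklis~\cite{BlT} proved hardness and undecidability results for simple hybrid systems. Fijalkow et al.~\cite{FOP} showed that reachability is undecidable when the input set is a finite union of affine subspaces. Such reductions are free to design the switching rule or the input set. In our setting the only nonlinearity is the box, the cost is strictly convex in the input, and the plant is fixed. One of our reductions uses time instants as the unknowns of a Diophantine equation, an idea that appears in~\cite{KKOW}.

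\subsubsection*{Contributions}
By a plant we mean the stabilizable dynamics together with the cost weights. Complexity statements refer to a fixed plant and rational data. Infinite-horizon statements refer to initial states outside the box.
\begin{itemize}
\item[(i)] If the unit-circle modes are observable through the cost, we solve the finite-horizon problem exactly in polynomial time (Theorems~\ref{thm:count} and~\ref{thm:finite}).
\item[(ii)] Under detectability, we solve the infinite-horizon problem exactly and show that its solutions transmit finitely often (Theorem~\ref{thm:infinite}). If, in addition, there are no unit-circle modes, the algorithm takes polynomial time (Theorem~\ref{thm:fast}).
\item[(iii)] We construct two plants which show that the assumptions on unit-circle modes cannot be removed (Theorems~\ref{thm:np} and~\ref{thm:undec}).
\end{itemize}
The results are summarized below.
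\begin{center}
\begin{tabular}{l|l|l}
Class of plants & Finite horizon & Infinite horizon\\ \hline
detectable, no unit-circle mode & polynomial & polynomial\\
detectable & polynomial & exactly computable; NP-hard for some plant\\
unrestricted & NP-complete for some plant & undecidable for some plant
\end{tabular}
\end{center}

\subsubsection*{Outline}
Section~\ref{sec:problem} states the problem. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat the finite and the infinite horizon. Section~\ref{sec:limits} presents the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\subsubsection*{Notation}
The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|_\infty$. Vector inequalities hold entrywise. The stable subspace of $A$ is $\mathcal E$, and $\Pi$ is the spectral projection onto it. The letter $C$ denotes a positive constant that depends only on the plant and may change between occurrences. Finite horizons are encoded in unary, and rational numbers in binary.

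\section{Optimal Event-Triggered Control}\label{sec:problem}

Following~\cite{DGQJ}, consider
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $(A,B)$ is stabilizable. We exclude the trivial case $B=0$. Let $\Co=\{x:\|x\|_\infty<\varepsilon\}$ with $\varepsilon>0$. A control sequence is \emph{admissible} if $u(t)=0$ whenever $x(t)\in\Co$. An instant $t<N$ with $x(t)\notin\Co$ is a \emph{transmission}. The cost is
\begin{equation}\label{eq:cost}
J_N=x(N)\tr Px(N)+\sum_{t=0}^{N-1}\ell(x(t),u(t)),\qquad \ell(x,u)=x\tr Qx+u\tr Ru,
\end{equation}
with $P,Q\succeq0$ and $R\succ0$. For $N=\infty$ the terminal term is omitted. The \emph{plant} is the tuple $(A,B,Q,R,P)$.

We write $J_N^\star(x_0)$ for the infimum of~\eqref{eq:cost} over admissible sequences. It is attained whenever it is finite. Indeed, under coordinatewise convergence the admissible set is closed and the sublevel sets of $J_N$ are compact.

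We use three increasingly strong assumptions.
\begin{itemize}
\item[(A1)] The pair $(A,Q^{1/2})$ has no unobservable eigenvalue on the unit circle.
\item[(A2)] The pair $(A,Q^{1/2})$ is detectable.
\item[(A3)] Assumption (A2) holds and $A$ has no eigenvalue on the unit circle.
\end{itemize}
Every plant with $Q\succ0$, and hence every example in~\cite{DGQJ}, satisfies (A2).

\begin{remark}
If $x_0\in\Co$, no decision can be made until the free response leaves the box. For this reason we take $x_0\notin\Co$ when $N=\infty$.
\end{remark}

\subsubsection*{Discussion}
The cost~\eqref{eq:cost} does not charge for transmissions. However, the state must be large for a transmission to occur, and this acts as a price. The following dissipation inequality, which is of the type established in~\cite{GrG}, makes the price explicit.

\begin{lemma}\label{lem:diss}
Under (A1), there are a rational symmetric matrix $S$ and a rational $\gamma>0$ such that
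\begin{equation}\label{eq:diss}
\tl(x,u):=\ell(x,u)+x\tr Sx-(Ax+Bu)\tr S(Ax+Bu)\ \ge\ \gamma(|x|^2+|u|^2).
\end{equation}
Under (A2), one can take $S\succ0$.
\end{lemma}

Along a trajectory, write $\tl(t)=\tl(x(t),u(t))$. For finite $N$, the \emph{modified cost} satisfies
\begin{equation}\label{eq:mod}
\tilde J_N:=\sum_{t<N}\tl(t)+x(N)\tr(P+S)x(N)=J_N+x_0\tr Sx_0 .
\end{equation}
Under (A2) this identity also holds for $N=\infty$, without the terminal term: if either side is finite, then $\sum_t\tl(t)<\infty$, and so $x(t)\to0$. Thus $J_N$ and $\tilde J_N$ have the same minimizers, and $\tl(t)\ge\gamma\varepsilon^2$ at every transmission.

\section{Computation of Optimal Control Actions}\label{sec:finite}

Let $\mathcal D=\{x:\|x\|_\infty\le2\varepsilon\}$. A \emph{visit} is an instant $t<N$ with $x(t)\in\mathcal D$. Before the first visit and after the last one, the trigger imposes no active constraint. The next result describes what happens in between.

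\begin{theorem}\label{thm:count}
Under (A1), there is an integer $K$, depending only on the plant, such that the following holds for all $\varepsilon$, $x_0$ and $N$.
\begin{itemize}
\item[(a)] If $N<\infty$, every optimal sequence has at most $K$ transmissions from its first visit to its last visit.
\item[(b)] Assume (A2), and let $N<\infty$ or $x_0\notin\Co$. Then $J_N^\star(x_0)<\infty$. Every optimal sequence has at most $K$ transmissions from its first visit onward, and at most $K+C\log(2+|x_0|/\varepsilon)$ in total.
\end{itemize}
\end{theorem}

To use this bound, we attach to a trajectory a \emph{pattern} $\sigma(0),\dots,\sigma(N-1)$. Put $\sigma(t)=0$ if $x(t)\in\Co$, and $\sigma(t)=*$ if $\|x(t)\|_\infty>\varepsilon$. Otherwise, choose a coordinate with $x_i(t)=\pm\varepsilon$ and put $\sigma(t)=\pm i$. Each pattern defines a subproblem
\begin{equation}\label{eq:sub}
\begin{array}{ll}
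\text{minimize}&J_N\\
\text{subject to}&\eqref{eq:sys},\qquad u(t)=0\ \text{ if }\sigma(t)=0,\qquad x_i(t)=\pm\varepsilon\ \text{ if }\sigma(t)=\pm i .
\end{array}
\end{equation}
It has only equality constraints. If it is feasible, its unique solution is found from a system of linear equations.

Let $\mathcal L_N$ be the set of patterns that equal $*$ outside some interval, possibly empty, and equal $0$ at all but at most $K$ instants of that interval. Then
\[
|\mathcal L_N|\le(N+1)^2\big((2n+1)N+1\big)^K .
\]

\begin{theorem}\label{thm:finite}
Assume (A1) and $N<\infty$. Among the admissible solutions of the subproblems~\eqref{eq:sub} with $\sigma\in\mathcal L_N$, one of least cost is globally optimal. Hence $O(N^{K+2})$ linear systems suffice. For a fixed rational plant and rational $x_0,\varepsilon$, an exact optimum is computed in time polynomial in $N$ and in the bit length of $(x_0,\varepsilon)$.
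\end{theorem}

The constant $K$ depends on the conditioning of the plant and may be large. Corollary~\ref{cor:weight} below shows that the running time cannot also be polynomial in the description of the plant, unless $\mathrm P=\mathrm{NP}$.

\section{Infinite Horizon Control}\label{sec:infinite}

Assume (A2). Theorem~\ref{thm:count} bounds the number of transmissions, but it does not say when they occur. We therefore need a certificate that no later transmission is useful. The modified cost of the free response from $x\in\mathcal E$ is the quadratic form
\[
V_f(x)=\sum_{j\ge0}\tl(A^j\Pi x,0),
\]
which is obtained from a Lyapunov equation.

\medskip\noindent\textbf{Algorithm 1.} For $T=1,2,\dots$:
\begin{enumerate}
\item Solve the subproblems~\eqref{eq:sub} for $\sigma\in\mathcal L_T$ with the objective $\sum_{t<T}\tl(t)$. Let $V_T^-$ be the least value of an admissible solution.
\item Solve them again with the objective $\sum_{t<T}\tl(t)+V_f(x(T))$ and the additional constraint $x(T)\in\mathcal E$. Let $V_T^+$ be the least value of an admissible solution, or $\infty$ if there is none.
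\item If $V_T^+<V_T^-+\gamma\varepsilon^2$, stop and return a sequence attaining $V_T^+$, extended by zeros.
\end{enumerate}

\begin{theorem}\label{thm:infinite}
Assume (A2) and $x_0\notin\Co$. An infinite-horizon optimal sequence exists. Every such sequence has finitely many transmissions and satisfies $x(t)\to0$. Algorithm~1 stops and returns an optimal sequence. For rational data, all of its operations can be performed exactly in the real number field $\mathbb K$ generated by the entries of $\Pi$.
\end{theorem}

Without unit-circle modes, we can also bound the time of the last transmission.

\begin{theorem}\label{thm:fast}
Fix a rational plant satisfying (A3), and let $x_0\notin\Co$.
\begin{itemize}
\item[(a)] Let $x_0$ and $\varepsilon$ be rational, of total bit length $L$. For every $N\le\infty$, no optimal sequence transmits after time $CL$. Algorithm~1 stops with $T\le CL$ and runs in time polynomial in $L$.
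\item[(b)] Fix $\varepsilon$, and let $x_0$ be random, with a bounded density supported on a bounded subset of $\mathbb R^n\setminus\Co$. In exact real arithmetic, the value of $T$ at which Algorithm~1 stops has an exponentially decaying tail. In particular, the expected number of subproblems is finite.
\end{itemize}
\end{theorem}

\begin{example}
The second-order plant of~\cite{DGQJ} has
$A=\left[\begin{smallmatrix}0.9&0.2\\0.8&1.5\end{smallmatrix}\right]$,
$B=\left[\begin{smallmatrix}0.6\\0.8\end{smallmatrix}\right]$ and $Q=2I$.
Its eigenvalues are $1.7$ and $0.7$, so (A3) holds, with $\mathcal E=\{x_1+x_2=0\}$ and $\mathbb K=\mathbb Q$. Take $\varepsilon=0.25$ and $x_0=(0,-1)$. The admissible sequence $17/14,0,0,\dots$ puts $x(1)$ in $\mathcal E$. By Theorem~\ref{thm:infinite}, every optimal sequence also reaches this line in finite time.
\end{example}

\begin{remark}
The receding horizon scheme of~\cite{DGQJ} is only shown to approach a neighborhood of the origin. Theorem~\ref{thm:infinite} shows that the trigger itself permits convergence to the origin. This is a nominal property: a disturbance that moves the state off $\mathcal E$ can cause further transmissions.
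\end{remark}

\section{Limits of Exact Computation}\label{sec:limits}

In this section $\varepsilon=1$, and all initial states are rational and lie outside $\Co$. A small unit-circle mode lets the controller wait cheaply for an exponentially long time. The choice of transmission instants then becomes an arithmetic problem.

\begin{theorem}\label{thm:np}
There is a controllable plant with integer matrices, $n=23$, $m=4$, $Q=I$ and $R=I$, for which it is NP-hard, given $x_0$, to distinguish $J_\infty^\star(x_0)\le13/2$ from $J_\infty^\star(x_0)\ge7$.
\end{theorem}

If a unit-circle mode is also unobservable, the state can stay on the boundary of the box forever at finite cost. The facets of the box can then enforce the steps of a computation.

\begin{theorem}\label{thm:undec}
There is a stabilizable rational plant with three inputs, whose matrix $A$ has the simple eigenvalue $1$ and all other eigenvalues in the open unit disc, with the following properties.
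\begin{itemize}
\item[(a)] Given $x_0$, a finite $N$ and a rational $c$, deciding whether $J_N^\star(x_0)\le c$ is NP-complete.
\item[(b)] Given $x_0$ and a rational $c$, it is undecidable whether $J_\infty^\star(x_0)\le c$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:weight}
The problem in Theorem~\ref{thm:undec}(a) remains NP-hard if $Q$ is replaced by $Q+\eta I\succ0$, where the rational number $\eta>0$ is part of the input.
\end{corollary}

Both plants satisfy the standing assumptions of~\cite{DGQJ}. Theorem~\ref{thm:undec} and its corollary concern exact comparison of the optimal cost, and make no claim about approximation.

\section{Conclusion}\label{sec:concl}

For a fixed plant whose unit-circle modes are observable through the cost, threshold-triggered LQ control does not require an exponential search. Under detectability, the infinite-horizon problem is also exactly solvable from every state outside the box. Observable unit-circle modes can make that problem NP-hard, and a single unobservable one can make it undecidable. It remains open whether the degree of the polynomial in Theorem~\ref{thm:finite} can be bounded in terms of the dimension alone.

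\section{Appendix}

Dividing states and inputs by $\varepsilon$, we assume $\varepsilon=1$ throughout.

\subsection{The finite horizon}

\pf{Proof of Lemma~\ref{lem:diss}}
Choose an output injection $H$ such that $F=A-HQ^{1/2}$ has no eigenvalue on the unit circle. Under (A2), choose $F$ Schur stable. Split $x=x_s+x_u$ along the stable and unstable subspaces of $F$, and set
\[
W(x)=\sum_{j\ge0}|F^jx_s|^2-\sum_{j\ge1}|F^{-j}x_u|^2 .
\]
Then $W(Fx)-W(x)=-|x_s|^2-|x_u|^2\le-|x|^2/2$. Since $|Ax+Bu-Fx|^2\le C\ell(x,u)$, Young's inequality gives
\[
W(Ax+Bu)-W(x)\le-|x|^2/4+C_1\ell(x,u)
\]
for some $C_1>0$. With $x\tr Sx=W(x)/(2C_1)$, we obtain $\tl\ge\ell/2+|x|^2/(8C_1)$, which is positive definite in $(x,u)$. Under (A2), $S\succ0$. Both properties survive a small perturbation that makes $S$ rational.
\epf

Next, we show that the trigger does not obstruct steering from outside the box. Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $h=n+1$. By stabilizability, $\mathcal R$ contains the range of $I-\Pi$.

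\begin{lemma}\label{lem:steer}
If $x\notin\Co$ and $x'\in A^hx+\mathcal R$, an admissible sequence steers $x$ to $x'$ in $h$ steps, with all states and inputs bounded by $C(|x|+|x'|)$.
\end{lemma}

\pf{Proof}
We first ignore the trigger. Start at $0$, apply an input with $Bu\ne0$, and steer back to $0$ in at most $n$ further steps. Stopping at the first return gives a loop of length $h_0\in[2,h]$ whose intermediate states are nonzero. Its shifts by $0,\dots,h-h_0$, padded with zeros, are loops of length $h$. At each instant $1,\dots,h-1$, one of them is nonzero. A generic linear combination is therefore a loop of length $h$ that is nonzero at all these instants. Fix one.

There is a transfer from $x$ to $x'$ in $h$ steps that depends linearly on $(x,x')$. Add to it the fixed loop multiplied by $C'(|x|+|x'|)$. Since $|x|\ge1$, a sufficiently large constant $C'$ puts all intermediate states outside $\Co$.
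\epf

\pf{Proof of Theorem~\ref{thm:count}}
Let $\tau$ be the first visit, with $\tau=N$ if there is none. Let $s$ be the first transmission with $s\ge\tau$, if there is one. Either $s=\tau$, or $x(s)=Ax(s-1)$ with $x(s-1)\in\Co$. In both cases $|x(s)|\le C$.

We begin with (b). From any $x\notin\Co$, steer to $\Pi A^hx$ by Lemma~\ref{lem:steer}, and apply zero afterwards. This sequence is admissible, and the sum of its squared states and inputs is at most $C|x|^2$. In particular, $J_N^\star(x_0)<\infty$.

Let $W_t$ be the part of $\tilde J_N$ that an optimal sequence incurs from time $t$ onward. Comparison with the sequence just constructed, truncated at $N$, gives
\begin{equation}\label{eq:togo}
W_t\le C|x(t)|^2\quad\text{at every transmission }t .
\end{equation}
All terms of $W_s$ are nonnegative, and each transmission contributes at least $\gamma$. As $W_s\le C$, at most $C/\gamma$ transmissions occur from $\tau$ onward.

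Every $t<\tau$ is a transmission, so \eqref{eq:diss} and~\eqref{eq:togo} give $W_t\ge\gamma$ and $W_{t+1}\le(1-\gamma/C)W_t$. Hence
\begin{equation}\label{eq:tau}
\tau\le C\log(2+|x_0|).
\end{equation}
This proves (b), and also (a) under (A2). The argument applies equally when the terminal weight $P+S$ in~\eqref{eq:mod} is replaced by $0$. We choose $K$ large enough to cover that case.

It remains to prove (a) when (A1) holds and (A2) fails. Then $A$ has an eigenvalue of modulus greater than one. Let $\mathcal U\neq\{0\}$ be the spectral subspace of all such eigenvalues, and let $\tau'$ be the last visit. If $s$ does not exist or $\tau'-s\le2h$, at most $2h+1$ transmissions lie in $[\tau,\tau']$.

Otherwise, put $g=\tau'-s-2h$ and $e=\Pi A^hx(s)$. Choose $v\in\mathcal U$ with $\|v\|_\infty=1+\sup_{j\ge0}\|A^je\|_\infty\le C$. Replace the trajectory on $[s,\tau']$ by three pieces.
\begin{enumerate}
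\item Steer $x(s)$ to $e+(A|_{\mathcal U})^{-g}v$ by Lemma~\ref{lem:steer}.
\item Apply zero for $g$ steps. This leads to $x''=A^ge+v\notin\Co$.
\item Steer $x''$ to $x(\tau')$ by Lemma~\ref{lem:steer}. This is possible because $A^hx''$ and $x(\tau')$ both equal $A^{\tau'-s}x(s)$ modulo $\mathcal R$.
\end{enumerate}
In the second piece, the stable component decays forward in time and the unstable component decays backward. Thus the sum of $\tl$ over the replacement is at most $C$, whatever the value of $g$. The endpoints are unchanged, so optimality gives $\sum_{s\le t<\tau'}\tl(t)\le C$ for the original sequence. At most $C/\gamma+1$ transmissions lie in $[\tau,\tau']$.
\epf

\pf{Proof of Theorem~\ref{thm:finite}}
Let $u^\star$ be optimal, with pattern $\sigma$. Every feasible point of~\eqref{eq:sub} sufficiently close to $u^\star$ is admissible. Indeed, its input is zero where $\sigma(t)=0$, a coordinate of its state has modulus one where $\sigma(t)=\pm i$, and its state remains outside the box where $\sigma(t)=*$. So $u^\star$ is a local minimizer of~\eqref{eq:sub}. By strict convexity, it is the unique solution. This step does not use (A1).

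Theorem~\ref{thm:count}(a) gives $\sigma\in\mathcal L_N$, which proves the first claim. For rational data, each subproblem is a linear system of polynomial bit length. Solving it, checking admissibility and comparing costs all take polynomial time.
\epf

\subsection{The infinite horizon}

\pf{Proof of Theorem~\ref{thm:infinite}}
Theorem~\ref{thm:count}(b) gives a finite optimal cost, hence an optimal sequence, and finitely many transmissions. By~\eqref{eq:diss}, $x(t)\to0$. Let $V^\star$ be the minimum of $\tilde J_\infty$. We make three observations.

First, by the proofs of Theorems~\ref{thm:count} and~\ref{thm:finite}, $V_T^-$ is the minimum of $\sum_{t<T}\tl(t)$ over all admissible sequences. It is therefore nondecreasing in $T$ and at most $V^\star$.

Second, $V_T^-\to V^\star$. The minimizers have uniformly bounded inputs, so a subsequence converges coordinatewise. The limit is admissible, and each of its partial costs is at most $\lim_TV_T^-$.

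Third, $V_T^+\ge V^\star$, with equality if some optimal sequence has no transmission at or after $T$. Such a sequence has $x(T)\in\mathcal E$, since its free response tends to zero. Its pattern on $[0,T-1]$ lies in $\mathcal L_T$. By the local argument in the proof of Theorem~\ref{thm:finite}, it solves the corresponding subproblem in step~2.

The last two observations show that the algorithm stops. When it does, any admissible sequence that transmits at or after $T$ has modified cost at least $V_T^-+\gamma>V_T^+\ge V^\star$, and is not optimal. The third observation then gives $V_T^+=V^\star$. Finally, for rational data $\Pi$ has algebraic entries, and both $\mathcal E$ and $V_f$ are defined over $\mathbb K$.
\epf

For Theorem~\ref{thm:fast}, fix a basis of $\mathbb K$ over $\mathbb Q$. A number in $\mathbb K$ has \emph{size at most} $H\ge1$ if its coordinates are fractions whose numerators and denominators are bounded by $2^H$. We use two standard facts. A bounded number of additions, subtractions and multiplications increases size by at most a constant factor. A nonzero number of size at most $H$ has modulus between $2^{-CH}$ and $2^{CH}$. The lower bound is Liouville's inequality, obtained by clearing denominators and taking the field norm.

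\begin{definition}
Fix a sufficiently large constant $c_0$, depending on the plant. For $L\ge1$, the state $x_0$ is \emph{$L$-regular} if $|x_0|\le2^L$ and the following holds for every integer $H\ge1$. If $f$ is an affine function whose coefficients lie in $\mathbb K$ and have size at most $H$, then $f(x_0)=0$ or $|f(x_0)|\ge2^{-c_0H-L}$.
\end{definition}

The next lemma is a quantitative form of Hoffman's error bound~\cite{Hof}, in which feasibility is part of the conclusion.

\begin{lemma}\label{lem:hoffman}
Let $x_0$ be $L$-regular. Let $M$ have at most $K+2n$ rows and entries of size at most $H$. Let the entries of $b$ be affine functions of $x_0$ with coefficients of size at most $H$. There is a constant $C_2$ with the following property. If $Mu\ge b-\delta\mathbf 1$ and $0\le\delta\le2^{-C_2H-L}$, then some $u'$ satisfies $Mu'\ge b$ and $\|u'-u\|_1\le2^{C_2H}\delta$.
\end{lemma}

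\pf{Proof}
By linear programming duality,
\[
\inf\{\|u'-u\|_1:Mu'\ge b\}=\sup\{y\tr(b-Mu):y\ge0,\ \|M\tr y\|_\infty\le1\}.
\]
The polyhedron on the right is nonempty, pointed, and of bounded dimension. By Cramer's rule, its vertices satisfy $\|y\|_1\le2^{CH}$. Its recession cone $\{y\ge0:M\tr y=0\}$ is generated by vectors whose entries are minors of bounded order, and so have size at most $CH$.

For such a generator, $y\tr b=y\tr(b-Mu)\le2^{CH}\delta$. If $C_2$ is large, regularity forces $y\tr b\le0$. The supremum is therefore attained at a vertex and is at most $2^{CH}\delta$.
\epf

We now show that a long silence can be made permanent at little cost.

\begin{lemma}\label{lem:gap}
Assume (A3) for a rational plant, and let $x_0\notin\Co$ be $L$-regular. Let $u$ minimize the modified cost with horizon $N\le\infty$ and terminal weight $P+S$ or $0$. There is a constant $C_3$ with the following property. Suppose that $s$ is a transmission, that $x(t)\in\Co$ for $s<t\le s+g<N$, and that $g\ge C_3(s+L)$. Then there is an admissible infinite sequence $u'$ that vanishes after $s$ and satisfies
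\[
x'(s+1)\in\mathcal E,\qquad |x'(s+1)|\le C,\qquad \tilde J_\infty(u')\le\sum_{t\le s+g}\tl(t)+\gamma/2 .
\]
\end{lemma}

\pf{Proof}
Choose $\theta\in(0,1)$ such that the $j$th powers of $A$ on $\mathcal E$, and of $A^{-1}$ on the range of $I-\Pi$, have norm at most $C\theta^j$. The motion is free from $s+1$ to $s+g$, and $x(s+g)\in\Co$. Hence
\begin{equation}\label{eq:small}
|(I-\Pi)x(s+1+j)|\le C\theta^{g-j},\qquad 0\le j<g .
\end{equation}

Take as unknowns the inputs at the transmissions up to $s$, and keep the other inputs zero. Let $\tau$ be the first visit. For each transmission $t\in[\tau,s]$, impose one inequality $\pm x_i(t)\ge1$ that $u$ satisfies. Also impose $\pm(I-\Pi)x(s+1)\ge0$. This system has at most $K+2n$ rows and coefficients of size at most $C(s+1)$. By~\eqref{eq:small}, $u$ violates it by at most $C\theta^g$.

For large $C_3$, Lemma~\ref{lem:hoffman} gives a solution $u'$. Its inputs and its states up to time $s+1$ differ from the original ones by at most $2^{C(s+1)}\theta^g\le1$. The states before $\tau$ had maximum norm greater than $2$, so they remain outside $\Co$. Thus $u'$, extended by zeros, is admissible, with $x'(s+1)\in\mathcal E$ and $|x'(s+1)|\le C$.

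By~\eqref{eq:togo}, the original states and inputs are bounded by $C2^L$. Therefore
\[
\tilde J_\infty(u')\le\sum_{t\le s}\tl(t)+V_f(x(s+1))+2^{C(s+L)}\theta^g .
\]
By~\eqref{eq:small} and the decay of $A^j\Pi$,
\[
V_f(x(s+1))\le\sum_{0\le j\le g/2}\tl(s+1+j)+C\theta^{g/2}.
\]
For large $C_3$, the two error terms add up to at most $\gamma/2$.
\epf

\pf{Proof of Theorem~\ref{thm:fast}}
Let $x_0$ be $L$-regular, and let $u$ be as in Lemma~\ref{lem:gap}. Suppose that $s$ and $s+g+1$ are consecutive transmissions with $g\ge C_3(s+L)$. The modified cost of $u$ is at least $\sum_{t\le s+g}\tl(t)+\gamma$. The modified cost of $u'$, truncated at $N$, is at most $\sum_{t\le s+g}\tl(t)+\gamma/2+C\theta^{2g}$, where the last term bounds the terminal cost. After enlarging $C_3$, this contradicts optimality.

Thus consecutive transmissions $s<s'$ satisfy $s'\le C(s+L)$. The instant $0$ is a transmission, $\tau\le CL$ by~\eqref{eq:tau}, and at most $K$ transmissions occur from $\tau$ onward. Iterating at most $K$ times shows that the last transmission occurs by time $C_4L$, for a constant $C_4$.

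Now let $T\ge1+C_4L+C_3(C_4+1)L$. Then $V_T^+=V^\star$, by the third observation in the proof of Theorem~\ref{thm:infinite}. Apply Lemma~\ref{lem:gap} to a minimizer for $V_T^-$, with $s$ its last transmission and $g=T-1-s$. This gives $V^\star\le V_T^-+\gamma/2$. So Algorithm~1 stops with $T\le CL$.

For (a), the two facts about size show that a rational state of bit length $L$ is $CL$-regular, provided $c_0$ is large. The algorithm then solves polynomially many linear systems of polynomial bit length over the fixed field $\mathbb K$. Linear algebra and sign tests over this field take polynomial time.

For (b), there are at most $2^{CH}$ affine functions with coefficients of size at most $H$. The constant ones satisfy the regularity condition. Each other one has a gradient of norm at least $2^{-CH}$, and so violates the condition only on a slab of width at most $2^{CH-c_0H-L}$. For large $c_0$, summing over the functions and over $H$ shows that $x_0$ fails to be $L$-regular with probability $O(2^{-L})$. This gives the exponential tail. The number of subproblems is polynomial in $T$, so its expectation is finite.
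\epf

\subsection{Observable unit-circle modes}

\pf{Proof of Theorem~\ref{thm:np}}
We use the following result of Manders and Adleman~\cite{MaA}; see also~\cite[AN8]{GaJ}. Given positive integers $a,b,c$, it is NP-complete to decide whether $aX^2+bY=c$ has a solution in positive integers.

\emph{The plant.} For $d\in\{1,2\}$, let $\mathcal F_d$ be the space of functions on $\mathbb Z$ with the following basis: the indicators $\chi_0,\dots,\chi_5$ of the residue classes modulo $6$, and $t,\dots,t^d$. This space is shift invariant. Let $e_s\in\mathcal F_d^*$ be evaluation at $s$, and let $Z$ be the shift on $\mathcal F_d^*$ with $Ze_s=e_{s-1}$. A \emph{block of degree $d$} is the system
\[
y(t+1)=Zy(t)+e_{-1}u(t),\qquad y(t)\in\mathcal F_d^*,
\]
written in the dual basis. It has dimension $6+d$, integer matrices, and only unit-circle eigenvalues. It is controllable, since no nonzero function in $\mathcal F_d$ vanishes on all negative integers. Its solution is
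\[
y(t)=Z^t\Big(y(0)+\sum_{s<t}u(s)e_s\Big).
\]
Write the coordinates of $y(0)$ as $-\delta(c_0,\dots,c_5,m_1,\dots,m_d)$, with $\delta>0$. For a finitely supported input, $y(t)\to0$ holds exactly when
\begin{equation}\label{eq:moments}
\sum_{s\equiv j\ (\mathrm{mod}\ 6)}u(s)=\delta c_j\quad(0\le j\le5),\qquad \sum_su(s)s^i=\delta m_i\quad(1\le i\le d).
\end{equation}

The plant consists of three blocks, each with its own input, and a timer $z(t+1)=10z(t)+100u_4(t)$. We take $z(0)=1$ and initialize the blocks as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
$d$&$(c_0,\dots,c_5)$&$m_1$&$m_2$\\ \hline
$1$&$(0,-2,1,0,0,0)$&$0$&\\
$1$&$(0,-1,0,1,0,0)$&$2$&\\
$2$&$(0,-7a,a,5a,-6b,6b)$&$10a+6b$&$72c-30a-18b$
\end{tabular}
\end{center}
The dimension is $7+7+8+1=23$.

\emph{A cost below $7$ gives a solution.} Each transmission costs at least $1$, so there are at most six. One of them is at time $0$. Finite cost forces~\eqref{eq:moments} in each block. By the third block, the other transmissions are exactly five instants $t_1,\dots,t_5$ with $t_j\equiv j\pmod 6$. The input of each block at $t_j$ is then $\delta c_j$.

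The first two blocks give $t_2=2t_1$ and $t_3=t_1+2$. The equation for $m_1$ in the third block then gives $t_5=t_4+1$. Write $t_1=6X-5$ and $t_4=6Y-2$, with integers $X,Y\ge1$. The equation for $m_2$ becomes
\[
72c-30a-18b=a(t_2^2-7t_1^2+5t_3^2)+6b(t_5^2-t_4^2)=a(72X^2-30)+6b(12Y-3).
\]
This is $aX^2+bY=c$.

\emph{A solution gives a cost of at most $13/2$.} Define the instants $t_j\le12c$ and the block inputs by the same formulas. Then~\eqref{eq:moments} holds, so the blocks vanish after time $12c$. Their states and inputs are bounded by $C\delta(a+b)c^2$. Taking $\delta=1/(C'(a+b+c)^4)$, with a large fixed integer $C'$, makes their total cost less than $1/4$.

We keep $z=1$ at time $0$ and at each $t_j$, which makes the sequence admissible. At one of these six instants, if the next one is $g$ steps away, use $u_4$ to move $z$ to $10^{1-g}$. At the last one, move $z$ to $0$. In each case $|u_4|\le1/10$. The timer costs at most $6(1+1/100+1/99)<25/4$.
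\epf

\subsection{An unobservable unit-circle mode}

We first define a simple model of computation, and then show that a fixed plant can simulate it.

\begin{definition}
A \emph{program} has bits $b(k)\in\{0,1\}^p$, with $b(-1)=0$, and registers
\[
v(k)=\Lambda v(k-1)+\Gamma\,\mathrm{diag}(\kappa)\,b(k),\qquad k\ge0 .
\]
It is specified by a diagonal matrix $\Lambda$ with diagonal entries in $\{1,4\}$, an integer matrix $\Gamma$, and $r$ clauses. A clause is a nonempty disjunction of literals. A literal is an entry of $b(k)$ or $b(k-1)$, the negation of such an entry, or a fixed rational inequality $\omega\tr v(k)\ge\omega_0$. The \emph{input} consists of the rational vectors $v(-1)$ and $\kappa\in(0,1]^p$. A \emph{run of length $T\le\infty$} is a choice of bits that satisfies all clauses for $0\le k<T$.
\end{definition}

\begin{lemma}\label{lem:sim}
For every program there is a stabilizable rational plant, with three inputs and the spectrum described in Theorem~\ref{thm:undec}, that has the following property. Put $q=p+r+1$ and $N=qT+1$, where $1\le T\le\infty$. From $T$ and an input of the program, one can compute in polynomial time rational $x_0\notin\Co$ and $J_0$ such that $J_N^\star(x_0)\le J_0$ if and only if a run of length $T$ exists.
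\end{lemma}

\pf{Proof}
Write $t=qk+j$ with $0\le j<q$, and call $j$ the \emph{phase} of $t$. Phases $1,\dots,p$ choose the bits, and phases $p+1,\dots,p+r$ check the clauses. Phase $0$ keeps an integrator from drifting. Let $D=1+\|v(-1)\|_\infty$. We choose $M\ge D$ and $\delta>0$ below; they affect only $x_0$ and $J_0$. In this proof, constants depend only on the program.

\emph{Step 1: the plant.} For $t=qk+j\ge0$, define the reference signals
\begin{gather*}
e(t)=\delta8^{-k},\qquad f(t)=M\delta2^{-k},\qquad
o_i(t)=\begin{cases}0,&j=i,\\ f(t),&j\ne i,\end{cases}\qquad(0\le i<q),\\
w(t)=\begin{cases}\kappa_je(t),&1\le j\le p,\\0,&\text{otherwise},\end{cases}\qquad
\bar u(t)=\sum_{s>t}w(s),\qquad \bar a(t)=\sum_{s\ge t}\bar u(s).
\end{gather*}
Each signal is multiplied by $1/8$ or $1/2$ when $t$ increases by $q$. It is therefore generated by a fixed Schur stable autonomous system that stores $q$ consecutive values.

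The controlled signals are
\begin{gather*}
z(t+1)=u_1(t),\qquad a(t+1)=a(t)+u_2(t),\qquad d(t+1)=u_3(t)-2f(t),\\
y(t)=\tfrac18\Lambda y(t-q)+\Gamma\zeta(t)\quad(t\ge1),\qquad
\zeta_i(t)=\tfrac12\big(z(t-p+i)+w(t-p+i)\big)\quad(1\le i\le p).
\end{gather*}
Set $a(0)=1-\bar a(0)$, $d(0)=0$, $y(p-q)=8\delta v(-1)$, and $z(i-q)=-\delta$ for $1\le i\le p$. All other values of $z$, $w$ and $y$ at times $t\le0$ are zero. Let $\psi(t)$ collect the states of the reference generators, the value $d(t)$, and the latest $2q$ values of $z$, $w$ and $y$. The dynamics of $\psi$ are block triangular and Schur stable.

We say that $z$ \emph{encodes} the bits $b$ if $z(qk+i)=(2b_i(k)-1)w(qk+i)$ for $0\le k<T$ and $1\le i\le p$. In that case, induction gives
\begin{equation}\label{eq:reg}
y(qk+p)=\delta8^{-k}v(k).
\end{equation}

To each phase we assign a finite list of linear forms $\lambda(t)$ in $\psi(t)$. Phase $0$ has only the zero form. Each of the phases $1,\dots,p$ has the two forms $\pm z(t)-w(t)$. Phase $p+i$ has one form for each literal of the $i$th clause:
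\[
b_l(k)\mapsto z(t-p-i+l),\qquad b_l(k-1)\mapsto z(t-p-i+l-q),\qquad
[\omega\tr v(k)\ge\omega_0]\mapsto\omega\tr y(t-i)-\omega_0e(t).
\]
Negating a bit reverses the sign of its form. If $z$ encodes $b$, then by~\eqref{eq:reg} a literal is true exactly when its form is nonnegative at $t=qk+p+i$.

For each phase $i$ and each of its forms $\lambda$, introduce the coordinate
\begin{equation}\label{eq:xi}
\xi_{i,\lambda}(t)=a(t)+\bar a(t)+\lambda(t)-o_i(t).
\end{equation}
The state of the plant is $x=(\psi,\xi)$. The signal $a=\xi_{0,0}-\bar a+o_0$ is a linear function of $x$, and $x(t+1)$ is a fixed rational linear function of $(a(t),\psi(t),u(t))$. The eigenvalues of $A$ are thus those of the $\psi$ system, some zeros, and the simple eigenvalue $1$ of $a$. The last is controllable through $u_2$.

Choose $R=I$ and $x\tr Qx=x\tr Px=d^2$. Since $\xi_{0,0}(0)=1$, we have $x_0\notin\Co$.

\emph{Step 2: an identity for the cost.} Put $\alpha(t)=a(t)+\bar a(t)-1$, and let $g(t)$ be the maximum of $\alpha(t)+\lambda(t)$ over the forms of the phase of $t$. Thus $g=\alpha$ in phase $0$, and $g=\alpha+|z|-w$ in phases $1,\dots,p$. By~\eqref{eq:xi}, $g(t)\ge0$ implies $x(t)\notin\Co$.

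Let $w_N(t)=w(t)$ for $t<N$ and $\bar u_N(t)=\bar u(t)$ for $t<N-1$, and let both be zero afterwards. Set
\[
\nu(t)=u_2(t)-\bar u_N(t),\qquad \mu(t)=\bar u_N(t-1)-\bar u_N(t).
\]
For $t<N$ we have $\alpha(t)=\sum_{s<t}\nu(s)$. Also, $\mu(t)=w(t)$ for $1\le t<N-1$, and the instant $N-1$ has phase $0$ if $N$ is finite. Hence $0\le\mu(t)\le Ce(t)$, and $\mu$ vanishes in phases greater than $p$. Define
\begin{align*}
J_0&=\sum_{t<N}\big(w(t)^2+\bar u_N(t)^2+2f(t)^2\big),\\
E&=\sum_{t<N}\Big[\big(|z(t+1)|-w_N(t+1)\big)^2+\nu(t)^2+2\big(u_3(t)-f(t)\big)^2\Big].
\end{align*}
The number $J_0$ is a sum of geometric progressions, so it is rational and computable in polynomial time.

We have $u_3^2+(u_3-2f)^2=2f^2+2(u_3-f)^2$. Summation by parts gives $\sum_t\bar u_N(t)\nu(t)=\sum_t\mu(t)\alpha(t)$. Expanding the squares therefore yields
\begin{equation}\label{eq:identity}
J_N=J_0+E+2\sum_{1\le t<N}\mu(t)g(t).
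\end{equation}
For $N=\infty$, all these series converge absolutely when $u$ is square summable.

\emph{Step 3: a run gives cost $J_0$.} Choose $u_1$ so that $|z(t)|=w_N(t)$ for $t\ge1$ and $z$ encodes the run. Take $u_2=\bar u_N$ and $u_3=f$. Then $E=0$, $g=0$ in phases $0,\dots,p$, and $g\ge0$ in the other phases. The sequence is admissible, and $J_N=J_0$ by~\eqref{eq:identity}.

\emph{Step 4: the choice of $M$ and $\delta$.} Given a constant $C_5$, we claim that there are integer constants $C_6,C_7$ such that $M=C_6D$ and $\delta=1/(C_7M)$ have the following property. For every admissible sequence and every $t<N$,
\begin{equation}\label{eq:force}
\sqrt E\le C_5e(t)\ \text{ and }\ |\alpha(t)|\le q\sqrt E\quad\Longrightarrow\quad g(t)\ge0 .
\end{equation}
To see this, note that $|z(s)|\le w(s)+\sqrt E$ for $1\le s\le t$, and that $\|\Lambda/8\|\le1/2$. So every form, of any phase, satisfies $|\lambda(t)|\le C(D\delta2^{-k}+\sqrt E)$ at $t=qk+j$. Under the hypotheses of~\eqref{eq:force}, it follows that $|\alpha(t)+\lambda(t)|\le CD\delta2^{-k}$.

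For large $C_6$, this bound and $\sqrt E$ are both smaller than $f(t)$. Then $\xi_{i,\lambda}(t)<1$ for all $i\ne j$. Moreover, $|u_3(t)-f(t)|<f(t)$, so $u(t)\ne0$, and admissibility gives $\|x(t)\|_\infty\ge1$.

The entries of $\psi(t)$ and the numbers $\xi_{i,\lambda}(t)-1$ have modulus at most $CM\delta$, which is less than $1$ for large $C_7$. So $\|x(t)\|_\infty\ge1$ is possible only if $\xi_{j,\lambda}(t)\ge1$ for a form of the current phase. This means $g(t)\ge0$.

\emph{Step 5: cost at most $J_0$ gives a run.} Suppose that $J_N^\star(x_0)\le J_0$, and take an optimal sequence. We first show that $g(t)\ge0$ at every $t<N$ of phase at most $p$. Otherwise, let $t_0$ be the first exception. Then $t_0>0$, and $\alpha\ge0$ at the last multiple of $q$ strictly before $t_0$. Each increment of $\alpha$ has modulus at most $\sqrt E$. Thus, for $t_0\le t<N$ of phase at most $p$,
\[
\alpha(t)\ge-(t-t_0+q)\sqrt E,\qquad g(t)\ge-(t-t_0+q+1)\sqrt E .
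\]
The terms of the sum in~\eqref{eq:identity} with $t<t_0$ are nonnegative, and $\mu\le Ce$ decays geometrically. Hence
\[
0\ge J_N-J_0\ge E-C_5e(t_0)\sqrt E ,
\]
where $C_5$ does not depend on $M$ or $\delta$. We use this $C_5$ in Step~4. We now have $\sqrt E\le C_5e(t_0)$. Also, $g(t_0)<0$ gives $\alpha(t_0)<\sqrt E$, so $|\alpha(t_0)|\le q\sqrt E$. By~\eqref{eq:force}, $g(t_0)\ge0$, a contradiction.

Identity~\eqref{eq:identity} now forces $E=0$. So $\alpha(t)=0$ for $t<N$, and $z$ encodes some bits. By~\eqref{eq:force}, $g(t)\ge0$ at every $t<N$, including the phases that check the clauses. The bits therefore form a run of length $T$.
\epf

\pf{Proof of Theorem~\ref{thm:undec}}
The problem in (a) lies in NP, since the pattern of an optimal sequence is a certificate by the proof of Theorem~\ref{thm:finite}. For the lower bounds we give two programs. Any fixed Boolean condition on $b(k-1)$ and $b(k)$ can be written as clauses.

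\emph{A program for non-halting.} There is a fixed deterministic counter machine whose halting problem, with the initial counter values as input, is undecidable~\cite{Min}. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting state has no outgoing transition.

Use one bit for each transition and one register for each counter. Take $\Lambda=I$ and all weights $\kappa_i=1$, and let $\Gamma$ record the changes of the counters. Require exactly one transition in each round. It must start where the previous one ended, or at the initial state if the previous bits are all zero. Require all registers to be nonnegative, and require the tested register to be nonpositive on a zero branch. An infinite run exists exactly when the machine does not halt.

\emph{A program for satisfiability.} Consider a Boolean formula in conjunctive normal form with $l$ variables and $l'$ clauses. Use $T=ll'$ rounds, scanning the $l$ variables in order once for each clause. Four data bits describe a round:
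\begin{itemize}
\item $\mathrm{pos}$ and $\mathrm{neg}$ indicate a positive or a negative occurrence of the current variable in the current clause;
\item $\mathrm{end}$ marks the last round of a clause;
\item $\mathrm{old}$ indicates $k\ge l$.
\end{itemize}

To force a bit $b(k)$ to follow a prescribed binary sequence $\hat b(k)$, extended by zeros after round $T-1$, use the register
\[
v(k)=4v(k-1)+b(k),\qquad v(-1)=-\sum_{i\ge0}4^{-i-1}\hat b(i),
\]
and require $|v(k)|\le1/2$. We have
\begin{equation}\label{eq:digits}
v(k)=\sum_{i=0}^k4^{k-i}\big(b(i)-\hat b(i)\big)-\rho_k,\qquad 0\le\rho_k\le1/3 .
\end{equation}
The requirement holds as long as $b=\hat b$, and it fails at the first mismatch. We use one such register for each data bit.

Add a bit $\beta$ of weight $4^{-l}$, which holds the guessed value of the current variable. All other weights are $1$. Add a bit $\beta'$ and the register
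\[
v(k)=4v(k-1)+\beta'(k)-4^{-l}\beta(k),\qquad v(-1)=0,
\]
again with the requirement $|v(k)|\le1/2$. This register satisfies~\eqref{eq:digits} with $b=\beta'$ and $\hat b(i)=\beta(i-l)$, where $\beta$ is zero at negative indices. So the requirement is equivalent to $\beta'(k)=\beta(k-l)$. Requiring $\beta=\beta'$ whenever $\mathrm{old}=1$ makes every scan use the same assignment.

Finally, add a flag $\phi$ with
\[
\phi(k)=\big(\phi(k-1)\wedge\neg\,\mathrm{end}(k-1)\big)\vee\big(\mathrm{pos}(k)\wedge\beta(k)\big)\vee\big(\mathrm{neg}(k)\wedge\neg\beta(k)\big),
\]
and require $\phi=1$ whenever $\mathrm{end}=1$. A run of length $T$ exists exactly when the formula is satisfiable. The formula enters only through $T$, $v(-1)$ and $\kappa$, which have polynomial length.

\emph{One plant for both.} Place the two programs side by side and apply Lemma~\ref{lem:sim}. For (a), start the counter machine on a fixed non-halting input. For (b), give the second program zero data and $l=1$, so that it has an infinite run of zeros.
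\epf

\pf{Proof of Corollary~\ref{cor:weight}}
Consider an instance of Theorem~\ref{thm:undec}(a). By the proof of Theorem~\ref{thm:finite}, an optimal trajectory and its cost are rational, with polynomially bounded bit length. We can therefore compute a polynomially bounded integer $H$ such that $\sum_{t<N}|x(t)|^2\le2^H$ along that trajectory, and such that $J_N^\star>c$ implies $J_N^\star>c+2^{-H}$. Take $\eta=2^{-2H}$. The admissible sequences do not depend on $Q$. Hence $J_N^\star\le c$ holds exactly when the optimal cost for $Q+\eta I$ is at most $c+2^{-H}$.
\epf

\end{document}
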